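# The Computational Cost of Learning Rewards from Comparisons, Rankings and Scores

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the number $K$ of items ranked at once changes which rewards can be learned efficiently. For Gaussian single-index rewards in dimension $d$, we identify an exponent $k_K$ such that $O(d+d^{k_K/2})$ rankings suffice in polynomial time, with a matching statistical query lower bound. We then determine all possible sequences of exponents. They are exactly the non-increasing sequences with $k_3\le 2k_\star$, where their limit $k_\star$ is the exponent for numerical scores. Ranking three items therefore at most squares the cost of learning from scores, whereas pairwise comparisons can cost an arbitrary power of $d$. For an explicit oscillating reward, $O(d)$ triples reveal the hidden direction, while comparisons are exponentially hard for statistical queries and, under a lattice assumption, hard for all polynomial-time algorithms. These results cover noiseless, Thurstone and Plackett–Luce feedback. For general rewards, if one-way functions exist, $K+1$ items are super-polynomially more useful than $K$ items for every $K\geq 2$.

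Reward models are usually trained on pairwise comparisons. An annotator could instead rank $K$ items, or give each item a score. The statistical side of this choice is well understood: in the standard parametric models it changes the sample size by factors that do not grow with the dimension [1, 2, 3]. Those models have log-concave likelihoods, so computation plays no role in them.

For nonlinear rewards the computational side has, to our knowledge, remained open. *Can a reward be efficiently learnable from rankings but not from comparisons, even though the comparisons determine it? If so, how many items must be ranked at once?* We answer both questions, mostly in the following model.

**Assumption 1 (Data distribution).** An item is a vector $x\sim\mathcal N(0,I_d)$ with hidden score
$$r=g(z)+\xi,\qquad z=\langle w_\star,x\rangle .$$
Here $w_\star$ is an unknown unit vector, and the link $g$ is measurable and not almost everywhere constant. The independent noise $\xi$ is zero, Gaussian (Thurstone), or Gumbel (Bradley–Terry and Plackett–Luce), with a fixed scale. A *$K$-ranking* is a list $(x_{(1)},\dots,x_{(K)})$ of $K$ fresh independent items sorted by increasing score, with ties broken uniformly at random. A *comparison* is a $2$-ranking.

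**Main results —**

- We define a *ranking exponent* $k_K$ and show that it governs efficient learning from $K$-rankings (Theorem 1).
- We compute this exponent and classify all sequences $(k_K)_{K\ge2}$ that occur (Theorems 2 and 3). Three items always bring the exponent within a factor two of that for scores, and no fixed $K$ improves this factor. Comparisons obey no such bound.
- For $g(z)=e^z\sin(\gamma z)$, we separate triples from comparisons exponentially for statistical queries (Theorem 4), and super-polynomially for all algorithms under a lattice assumption (Theorem 5).
- Beyond single-index rewards, no fixed $K$ is enough if one-way functions exist (Theorem 6).

**Further related works —** Damian et al. [4] showed that the *generative exponent* governs the learning of single-index models from labels. We use their algorithm. Arnaboldi et al. [5] defined the *sequence information exponent* of a function of several inputs that share one direction, and we apply their definition to the density of a ranking.

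The closest results on preference data show that three options identify parameters that two cannot, for heterogeneous annotators [6] and correlated probit models [7]. There the comparisons lack information. In Theorem 4, a nearly linear number of comparisons determines a near-optimal predictor, and the obstacle is to compute it. Recent work also studies what pairwise and best-of-$N$ objectives recover [8] and when pairwise losses help [9].

Several older ideas enter the proofs. Lehmann [10] expressed a squared distance between distribution functions through rank probabilities, and Lemma 1 is an identity of that kind. The hardness of periodic neurons is known for statistical queries [11] and from lattice problems [12, 13]. Theorem 6 uses iterated integrals [14], the equal subword counts of Thue–Morse words [15], and a chain of keys in the spirit of [16].

## 1 Setting and definitions

Let $F$ be the distribution function of $r$, and let $U$ be an independent uniform variable on $[0,1]$. The *quantile* of an item is
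$$u=F(r^-)+U\,\big(F(r)-F(r^-)\big).$$
It is uniform on $[0,1]$ and determines $r$ almost surely. Sorting by $u$ produces the ranking.

Write $P_0=\mathcal N(0,I_d)^{\otimes K}$. With respect to $P_0$, a $K$-ranking has density $\Lambda(\langle w_\star,x_1\rangle,\dots,\langle w_\star,x_K\rangle)$, where
$$\Lambda(z_1,\dots,z_K)=K!\;\mathbb P(u_1<\dots<u_K\mid z_1,\dots,z_K)\in[0,K!].$$
For comparisons,
$$\Lambda(z_1,z_2)=1+\Phi\big(g(z_2)-g(z_1)\big).\tag{1}$$
Depending on the noise, $\Phi(t)$ is $\operatorname{sign}t$, $\operatorname{erf}(t/t_0)$ or $\tanh(t/t_0)$, with $t_0>0$.

**Predicting comparisons —** A predictor $H(x,x')\in\{\pm1\}$ guesses whether $x'$ beats $x$. Its probability of being correct is $\operatorname{acc}(H)$. Put
$$H_w(x,x')=\operatorname{sign}\big(g(\langle w,x'\rangle)-g(\langle w,x\rangle)\big),$$
with ties resolved arbitrarily. By (1), $H_{w_\star}$ attains the best possible accuracy, denoted $\operatorname{acc}_\star$.

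**Statistical queries —** A query is a function of one ranking with values in $[0,1]$. If its mean is $p$, the oracle $\mathrm{VSTAT}(n)$ may return any value within $\max\{1/n,\sqrt{p(1-p)/n}\}$ of $p$ [17]. The parameter $n$ plays the role of the sample size. In our query lower bounds, $w_\star$ is uniform on the sphere and the oracle is adversarial.

**Learning from scores —** Let $h_0,h_1,\dots$ be the orthonormal Hermite polynomials. The generative exponent is
$$k_\star=\min\{j\ge1:\ \mathbb E[h_j(z)\mid r]\ne0\}.$$
It is finite because $r$ is not independent of $z$. From scored items $(x,r)$, efficient learning takes order $d+d^{k_\star/2}$ samples, with a lower bound for statistical queries [4]. This is our benchmark.

## 2 The sample complexity of learning from rankings

For $a\in\mathbb N^K$, write $|a|=\sum_l a_l$. The Hermite coefficients of $\Lambda$ are
$$\widehat\Lambda(a)=\mathbb E\prod_{l=1}^K h_{a_l}(z_{(l)}),\qquad z_{(l)}=\langle w_\star,x_{(l)}\rangle .$$

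**Definition 1 (Ranking exponent).** The ranking exponent is $k_K=\min\{|a|>0:\widehat\Lambda(a)\ne0\}$.

For example:

- If $g$ is increasing, the winner has positive mean along $w_\star$, so $k_K=1$ for all $K$.
- If $g(z)=z^2$, the coefficients of degree one vanish by symmetry, and the winner has second moment above one along $w_\star$. So $k_K=2$ for all $K$.

**Theorem 1.** *Fix $g$, the noise and $K\ge2$. Write $k=k_K$ and let $d\to\infty$.*

*(a) For every fixed $\varepsilon>0$, a polynomial-time algorithm, which may depend on the model, uses $O(d+d^{k/2})$ rankings and returns a unit vector with $\langle\hat w,w_\star\rangle^2\ge1-\varepsilon$ with probability at least $0.9$.*

*(b) For every $0<\delta<k/2$ there is $c>0$ with the following property. The unit vector returned by any algorithm making at most $\exp(cd^{2\delta/k})$ queries to $\mathrm{VSTAT}(d^{k/2-\delta})$ satisfies $|\langle\hat w,w_\star\rangle|\le d^{\delta/k-1/2}$ with probability $1-o(1)$.*

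All proofs are in Appendix B. Theorem 1 reduces our questions to the dependence of $k_K$ on $K$.

## 3 The role of the ranking size

**Why three items help —** In a triple, the two losers are both measured against the winner. The winner acts as a shared random threshold, and this produces a square.

**Lemma 1.** *For any joint law of an item and its score, and any integrable $f$, a $3$-ranking satisfies*
$$\mathbb E\big[f(x_{(1)})f(x_{(2)})\big]=3\int_0^1\Big(\mathbb E\big[f(x)\mathbf 1\{u\le t\}\big]\Big)^2dt .$$
*This quantity is positive unless $\mathbb E[f(x)\mid r]=0$ almost surely.*

Thus any feature that scores can detect also shows up in triples, at twice its degree. To obtain an exact formula, define
$$\ell_K=\min\{j\ge1:\ \mathbb E[h_j(z)u^i]\ne0\text{ for some }1\le i\le K-1\},$$
with $\min\emptyset=\infty$.

**Theorem 2.** *For every $K\ge3$,*
$$k_K=\min\{2k_\star,\ \ell_K\}.$$
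*Moreover $\infty>k_2\ge k_3\ge k_4\ge\cdots$, and $k_K=k_\star$ for all large $K$.*

**Which sequences occur —** There are no other constraints.

**Theorem 3.** *Fix any of the three noise laws. A sequence of positive integers $(\kappa_K)_{K\ge2}$ is the sequence of ranking exponents of some link if and only if*
$$\kappa_2\ge\kappa_3\ge\kappa_4\ge\cdots\qquad\text{and}\qquad \kappa_3\le2\lim_{K\to\infty}\kappa_K .$$
*The link can be taken measurable with values in $[0,1]$.*

With sample complexity understood as in Theorem 1, we obtain three consequences.

- If $k_\star=1$, then $O(d)$ triples always suffice.
- For every integer $b\ge1$, some reward needs $d^b$ comparisons but only $O(d)$ triples. Take the sequence $(2b,1,1,\dots)$.
- For every $K\ge2$ and $k\ge2$, some reward needs $d^k$ rankings of size $K$ but only $O(d^{k/2})$ of size $K+1$. Take $(2k,\dots,2k,k,k,\dots)$.

## 4 Oscillating rewards and hard comparisons

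For a fixed link, all the gaps above are polynomial. Larger gaps appear when the link depends on $d$. Consider
$$g_\gamma(z)=e^z\sin(\gamma z).$$
The amplitude $e^z$ varies slowly and reveals $w_\star$. To a learner who does not know $w_\star$, the phase looks random. An item with large amplitude then wins half of its comparisons, like any other item. In a triple, however, it is rarely in the middle.

**Theorem 4.** *There are constants $C,c,\gamma_0>0$, depending only on the noise, such that the following hold for $g_\gamma$, all $\gamma\ge\gamma_0$ and all $\varepsilon\in(0,1/2)$. We have $\operatorname{acc}_\star\ge\frac12+c$, and $\operatorname{acc}_\star=1$ without noise. Furthermore:*

*(a) Triples are easy. Given $n\ge Cd/\varepsilon^2$ triples, let $\hat w$ be a top unit eigenvector of the empirical mean of $x_{(1)}x_{(2)}^\top+x_{(2)}x_{(1)}^\top$. Then $\min_\pm\|\hat w\pm w_\star\|\le\varepsilon$. Given $Cd\gamma^2/\varepsilon^2$ triples, a polynomial-time algorithm reaches accuracy $\operatorname{acc}_\star-\varepsilon$. Each statement holds with probability at least $0.9$.*

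*(b) Comparisons are informative. Given $Cd\log(\gamma/\varepsilon)/\varepsilon^2$ comparisons, exhaustive search reaches accuracy $\operatorname{acc}_\star-\varepsilon$ with probability at least $0.9$.*

*(c) Comparisons are hard. Let $N=e^{\min(\gamma,d)/24}$. Any algorithm making at most $N$ queries to $\mathrm{VSTAT}(N)$ on comparisons has accuracy at most $\frac12+N^{-1/2}$, with probability at least $1-64/N$.*

Take $\gamma=d$ and no noise. Then $O(d^3)$ triples suffice to predict 99% of comparisons in polynomial time. Statistical queries on the comparisons themselves need exponential resources to reach 51%.

**Hardness for all algorithms —** We use the following assumption. By [12], it holds unless the worst-case lattice problems GapSVP and SIVP can be approximated within polynomial factors in quantum polynomial time.

**Assumption 2 (Continuous learning with errors).** Let $v$ be a uniform unit vector in $\mathbb R^m$. For every constant $B>0$, no polynomial-time algorithm distinguishes with constant advantage between the following two sources of samples $(x,y)$, where $x\sim\mathcal N(0,I_m)$.

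- *Planted:* $y=6\sqrt m\,\langle v,x\rangle+m^{-B}\zeta \bmod 2\pi$, with independent $\zeta\sim\mathcal N(0,1)$.
- *Null:* $y$ is uniform on $[0,2\pi)$ and independent of $x$.

As usual, real numbers are handled to polynomially many bits.

**Theorem 5.** *Suppose Assumption 2 holds. Fix $\rho>0$, an integer $b\ge1$, and an efficiently computable integer $\gamma(d)$ with $d^{4b+5}\le\gamma\le2^d$ for large $d$. For the link $g_\gamma$, no polynomial-time algorithm using $d^b$ comparisons achieves $|\langle\hat w,w_\star\rangle|\ge\rho$ with probability $2/3$ for all $w_\star$ and all large $d$.*

For $\gamma=d^{\lceil\log d\rceil}$, no polynomial-time algorithm recovers the direction from comparisons, while $O(d)$ triples suffice by Theorem 4(a).

**Remark.** The estimator $\hat w$ only needs to know which of the three items won. The lower bounds rely on each comparison using fresh items. Without noise, a learner who can reuse items can assemble a triple from three comparisons.

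## 5 Rankings beyond single-index rewards

Lemma 1 holds for every reward, so triples always detect that a feature is related to the score. They need not reveal the form of that relation, and in general this information can be essential.

**Theorem 6.** *Suppose one-way functions exist, and fix $K\ge2$. For each $m\geq 2$ there are an efficiently samplable item distribution and polynomial-time computable rewards $R_s$, indexed by $s\in\{0,1\}^{m^2}$, such that the following hold for noiseless rankings.*

*(a) For every $s$ and every $\varepsilon\in[2^{1-m},1/2]$, an algorithm given $(K+1)$-rankings runs in time $\mathrm{poly}(m,1/\varepsilon)$ and, with probability at least $0.9$, returns $\hat R$ with $\mathbb P(\hat R(x)\ne R_s(x))\le\varepsilon$. This predicts comparisons with accuracy at least $1-2\varepsilon-1/m$.*

*(b) For uniform $s$, every polynomial-time algorithm given $K$-rankings predicts a fresh comparison with probability at most $\frac12+m^{-\omega(1)}$.*

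## Appendix A. Mathematical preliminaries

### A.1 Hermite polynomials

Write $h_a(z)=\prod_lh_{a_l}(z_l)$. For a unit vector $\theta\in\mathbb R^K$, the addition formula reads
$$h_k(\langle\theta,z\rangle)=\sum_{|a|=k}\sqrt{k!/a!}\;\theta^a h_a(z).\tag{2}$$
Let $\Lambda_w$ be the density of a ranking with hidden direction $w$. Mehler's formula gives
$$\chi(w,w'):=\mathbb E_{P_0}\big[(\Lambda_w-1)(\Lambda_{w'}-1)\big]=\sum_{a\ne0}\widehat\Lambda(a)^2\langle w,w'\rangle^{|a|}.$$
Since $\sum_a\widehat\Lambda(a)^2=\mathbb E_{P_0}\Lambda_w^2\le K!$, we get
$$|\chi(w,w')|\le K!\,|\langle w,w'\rangle|^{k_K}.\tag{3}$$

### A.2 Two published results

**Fact 1** (partial trace estimator [4]). Let $x\sim\mathcal N(0,I_d)$, and let $y$ depend on $x$ only through $z=\langle w_\star,x\rangle$. Suppose the law of $(z,y)$ is fixed and has generative exponent at most $k$. For fixed $\varepsilon>0$ and large $d$, a polynomial-time algorithm uses $O(d+d^{k/2})$ samples and achieves $\langle\hat w,w_\star\rangle^2\ge1-\varepsilon$ with probability at least $0.9$.

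**Fact 2** (Lyapunov's theorem in the form of [18]). Let $\nu$ be a finite atomless measure with values in $\mathbb R^p$. Let $f_1,\dots,f_q\ge0$ be measurable functions with sum one. There is a measurable partition $E_1,\dots,E_q$ with $\nu(E_i)=\int f_i\,d\nu$ for all $i$.

### A.3 Statistical queries

The next lemma is the standard correlation argument of [17]. It uses the bound $\mathbb P(|\langle w,w'\rangle|>\tau)\le2e^{-d\tau^2/2}$, valid for a fixed unit vector $w'$ and uniform $w$.

**Lemma 2.** *Suppose $|\chi(w,w')|\le1/(4n)$ whenever $|\langle w,w'\rangle|\le\tau$. For each query $\phi$, the value $p_0=\mathbb E_{P_0}\phi$ is a valid answer of $\mathrm{VSTAT}(n)$ for all directions outside a set of measure at most $16nK!\,e^{-d\tau^2/2}$.*

*Proof.* Let $p_w$ be the mean of $\phi$ under direction $w$. Put $\Delta_w=p_w-p_0$ and $V=\operatorname{Var}_{P_0}\phi$. We may assume $V>0$, since otherwise $\Delta_w=0$. If $p_0$ is invalid for $w$, then $n|\Delta_w|>1$ and $n\Delta_w^2>p_w(1-p_w)$. Hence
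$$V\le p_0(1-p_0)\le p_w(1-p_w)+|\Delta_w|<2n\Delta_w^2 .$$
Let $S$ be the set of such $w$ with a given sign of $\Delta_w$, and suppose its measure $s$ is positive. Average the identity $\Delta_w=\mathbb E_{P_0}[(\Lambda_w-1)(\phi-p_0)]$ over $S$ and apply Cauchy–Schwarz. This gives
$$\frac1{2n}\le\mathbb E_{w,w'\in S}\,\chi(w,w')\le\frac1{4n}+\frac{2K!\,e^{-d\tau^2/2}}{s}.$$
So $s\le8nK!\,e^{-d\tau^2/2}$. Adding the two signs proves the claim. ∎

We use the oracle that answers $p_0$ whenever this is valid. Fix the coins of the algorithm. Call the run in which every answer is the mean under $P_0$ the *null run*. It does not depend on $w_\star$. If it has $Q$ queries, the true run equals the null run except with probability $16QnK!\,e^{-d\tau^2/2}$.

## Appendix B. Proofs

### B.1 Proof of Theorem 1

**Upper bound —** By (2), $\mathbb E\,h_k(\sum_l\theta_lz_{(l)})$ agrees on the unit sphere with a nonzero homogeneous polynomial in $\theta$. Fix a unit vector $\theta$ at which it does not vanish.

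Shuffle each ranking uniformly. This gives independent Gaussian items $x_1,\dots,x_K$ together with their order. Set
$$\bar x=\sum_l\theta_lx_l,\qquad y=\mathbf 1\{u_1<\dots<u_K\}.$$
Then $\bar x\sim\mathcal N(0,I_d)$, and its component orthogonal to $w_\star$ is independent of $(\langle w_\star,\bar x\rangle,y)$. Moreover,
$$\mathbb E\big[y\,h_k(\langle w_\star,\bar x\rangle)\big]=\frac1{K!}\,\mathbb E\,h_k\Big(\sum_l\theta_lz_{(l)}\Big)\ne0 .$$
Fact 1 therefore applies to $(\bar x,y)$.

**Lower bound —** Take $n=d^{k/2-\delta}$ and $\tau=(4nK!)^{-1/k}\le d^{\delta/k-1/2}$. By (3), Lemma 2 applies. The output of the null run has overlap above $\tau$ with probability at most $2e^{-d\tau^2/2}$. For $Q$ queries, therefore,
$$\mathbb P(|\langle\hat w,w_\star\rangle|>\tau)\le(16QnK!+2)\,e^{-d\tau^2/2}.$$
Since $d\tau^2=(4K!)^{-2/k}d^{2\delta/k}$, this is $o(1)$ when $c$ is small enough. ∎

### B.2 Proofs of Lemma 1 and Theorem 2

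For Lemma 1, symmetry gives
$$\mathbb E[f(x_{(1)})f(x_{(2)})]=3\,\mathbb E\big[f(x_1)\mathbf 1\{u_1<u_3\}\,f(x_2)\mathbf 1\{u_2<u_3\}\big].$$
Given $u_3=t$, the two factors are independent and identically distributed. This proves the identity. The squared function is the primitive of $t\mapsto\mathbb E[f\mid u=t]$, and $\mathbb E[f\mid u]=\mathbb E[f\mid r]$. So the integral vanishes only if $\mathbb E[f\mid r]=0$. ∎

For Theorem 2, put $\lambda_j(t)=\mathbb E[h_j(z)\mid u=t]$ and $\Gamma_j(t)=\int_0^t\lambda_j$. Then $\lambda_0=1$, and $\int_0^1\lambda_j=0$ for $j\ge1$. The first $j\ge1$ with $\lambda_j\ne0$ is $k_\star$. Conditioning on the quantiles gives
$$\widehat\Lambda(a)=K!\int_{0<t_1<\dots<t_K<1}\prod_l\lambda_{a_l}(t_l)\,dt .\tag{4}$$

**One nonzero entry —** If the only nonzero entry of $a$ is $a_l=j$, then
$$\widehat\Lambda(a)=K\binom{K-1}{l-1}\int_0^1\lambda_j(t)\,t^{l-1}(1-t)^{K-l}\,dt .$$
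As $l$ varies, these weights span the polynomials of degree at most $K-1$. So the least degree of a nonzero coefficient of this kind is $\ell_K$.

**Several nonzero entries —** By (4), $\widehat\Lambda(a)\ne0$ forces every nonzero entry of $a$ to be at least $k_\star$. With two or more such entries, $|a|\ge2k_\star$. For $K\ge3$ this degree is attained. Indeed, integrating out every variable except $t_3$ gives
$$\widehat\Lambda(k_\star,k_\star,0,\dots,0)=\frac{K!}{2(K-3)!}\int_0^1\Gamma_{k_\star}(t)^2(1-t)^{K-3}\,dt>0 .$$

This proves the formula. It also shows that $k_2\ge\min\{2k_\star,\ell_2\}$. The sequence $\ell_K$ is non-increasing, so $k_K$ is too. Polynomials are dense in $L^2[0,1]$, so $\ell_K=k_\star$ for large $K$. Finally, $k_2<\infty$ because the density (1) is not constant. ∎

### B.3 Proof of Theorem 3

Necessity follows from Theorem 2. For sufficiency, let $J$ be the set of values of the sequence. Put
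$$M=\kappa_2,\qquad n_j=\min\{K:\kappa_K=j\}-1\ge1\quad(j\in J),\qquad N=\max_{j\in J}n_j .$$
We will make $v=g(z)$ uniform on $[0,1]$, which fixes the joint law of $(v,r,u)$ in advance. For bounded $\eta$ on $[0,1]$, define
$$\psi_i(v)=\mathbb E[u^i\mid v],\qquad (T\eta)(v')=\int_0^1\eta(v)\,\mathbb P(v+\xi<v'+\xi')\,dv ,$$
where $\xi'$ is an independent copy of $\xi$. Inner products below are in $L^2[0,1]$.

**Step 1: the $\psi_i$ are linearly independent, and $T$ is injective.** Suppose $f$ is bounded and continuous, and $\mathbb Ef(v+\xi)=0$ for almost all $v\in[0,1]$. Then $f$ vanishes on the support of $r$. This is immediate for $\xi=0$. For Gaussian and Gumbel noise, it is the completeness of a one-parameter exponential family whose sufficient statistic, $r$ or an exponential of $r$, is injective.

Taking $f=p\circ F$ for a polynomial $p$ proves the independence. Now suppose $T\eta=0$, and take $f(t)=\int\eta(v)\mathbb P(v+\xi<t)\,dv$. Differentiating $f=0$ gives $\eta=0$ in the noiseless case. Otherwise, it shows that the convolution of $\eta$ with the noise density vanishes. The Fourier transform of that density has no zeros, so again $\eta=0$.

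**Step 2: choosing conditional moments.** We construct bounded functions $\eta_j$, for $j\in J$, such that
$$\langle\eta_j,\psi_i\rangle=0\ \ (i<n_j),\qquad\langle\eta_j,\psi_{n_j}\rangle\ne0,\qquad\langle\eta_j,T\eta_{j'}\rangle=0\ \ (j,j'\in J).\tag{5}$$
We choose them one at a time. Throughout, we keep linearly independent the list consisting of $\psi_0,\dots,\psi_N$ and the functions $T\eta_{j'}$ obtained so far. Let $W$ be its span.

The Gram matrix of the list is invertible. Hence some $\eta'\in W$ has inner product one with $\psi_{n_j}$ and zero with every other member. The bounded functions orthogonal to $W$ form an infinite-dimensional space. Since $T$ is injective, one of them, say $\eta''$, has $T\eta''\notin W$. At least one of $\eta'$ and $\eta'+\eta''$ is mapped outside $W$ by $T$. Call it $\eta_j$.

This gives the first two conditions in (5), and the third whenever $\eta_{j'}$ was chosen before $\eta_j$. Each $\eta_j$ has mean zero, because $\psi_0=1$ and $n_j\ge1$. The remaining cases, including $j=j'$, follow from
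$$\langle\eta_j,T\eta_{j'}\rangle+\langle\eta_{j'},T\eta_j\rangle=\Big(\int\eta_j\Big)\Big(\int\eta_{j'}\Big)=0 .$$
Rescale so that $|\eta_j|\le1$. Set $\eta_j=0$ for $j\in\{1,\dots,M\}\setminus J$.

**Step 3: building the link.** Choose bounded functions $b_1,\dots,b_M$ with $\mathbb E[b_j(z)h_i(z)]=\mathbf 1\{i=j\}$ for $0\le i\le M$. They exist in the span of the functions $h_i\mathbf 1_{[-1,1]}$, whose Gram matrix is invertible. Choose $\delta>0$ with $\delta|b_j|\le1$ for all $j$.

Consider the vector measure $\nu(A)=\mathbb E[\mathbf 1_A(z)(h_0,\dots,h_M)(z)]$, and let $e_0,\dots,e_M$ be the coordinate vectors. Apply Fact 2 to the $2M$ functions $(1\pm\delta b_j)/(2M)$. It partitions $\mathbb R$ into sets $E_{j,\pm}$ with
$$\nu(E_{j,\pm})=\frac{e_0\pm\delta e_j}{2M}.$$
Use Fact 2 again to split each set into two parts of equal $\nu$-measure, and repeat indefinitely. Read the successive choices as the binary digits of a number $V(z)\in[0,1]$. Each string of $q$ digits receives a fraction $2^{-q}$ of the measure. Hence, for every Borel set $A\subseteq[0,1]$,
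$$\nu(E_{j,\pm}\cap\{V\in A\})=|A|\,\nu(E_{j,\pm}).$$

On $E_{j,\pm}$, define $g=Q_{j,\pm}(V)$, where $Q_{j,\pm}$ is the quantile function of the density $1\pm\eta_j$ on $[0,1]$. Then
$$\nu(\{g\in A\})=\sum_{j,\pm}\frac{e_0\pm\delta e_j}{2M}\int_A(1\pm\eta_j)=|A|\,e_0+\frac\delta M\sum_je_j\int_A\eta_j .$$
So $v=g(z)$ is uniform, and $\mathbb E[h_j(z)\mid v]=(\delta/M)\eta_j(v)$ for $1\le j\le M$.

**Step 4: reading off the exponents.** For $1\le j\le M$ we have $\mathbb E[h_j(z)u^i]=(\delta/M)\langle\eta_j,\psi_i\rangle$. By (5),
$$\ell_K=\min\{j\in J:n_j\le K-1\}=\kappa_K .$$
It follows that $k_\star=\lim_K\kappa_K$. For $K\ge3$, Theorem 2 gives $k_K=\min\{2k_\star,\kappa_K\}=\kappa_K$. For $K=2$ and $1\le i,j\le M$,
$$\widehat\Lambda(i,j)=2(\delta/M)^2\langle\eta_j,T\eta_i\rangle=0 .$$
Hence $k_2=\ell_2=\kappa_2$. ∎

### B.4 Proof of Theorem 4

We begin with two regularity estimates. Throughout, $g=g_\gamma$ and $\gamma\ge1$.

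**Lemma 3.** *For an absolute constant $C$, all unit vectors $w,w'$, all $y\in\mathbb R$ and all $t\in(0,1]$,*
$$\mathbb P(H_w\ne H_{w'})\le C\gamma\|w-w'\|,\qquad\mathbb P(|g(z)-y|\le t)\le Ct^{1/3}.$$

*Proof.* We have $g'(z)=\sqrt{1+\gamma^2}\,e^z\sin(\gamma z+\varphi_0)$ for some $\varphi_0$. So $g$ is strictly monotone on consecutive intervals of length $\pi/\gamma$. For any Gaussian density with variance in $[3/4,1]$, its suprema over these intervals sum to at most $C\gamma$.

For the first bound, we may assume $\|w-w'\|\le1$. Replace $w$ by $w'$ in one item at a time, conditioning on the other item. The prediction changes only if a fixed level set of $g$ has a point between $\langle w,x\rangle$ and $\langle w',x\rangle$. Put $S=\langle w+w',x\rangle/2$ and $D=\langle w-w',x\rangle/2$. These are independent, and $\operatorname{Var}S\in[3/4,1]$. The level set has at most one point in each interval. So $S$ is within $|D|$ of it with probability at most $2C\gamma\,\mathbb E|D|$.

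For the second bound, the events $e^z<t^{1/3}$ and $|\sin(\gamma z+\varphi_0)|<t^{1/3}$ have probability $O(t^{1/3})$. Outside them, $|g'|\ge\gamma t^{2/3}$. The remaining part of $\{|g-y|\le t\}$ thus has length at most $2t^{1/3}/\gamma$ in each interval. Summing over the intervals finishes the proof. ∎

**The high-frequency limit —** For every real $t$ and integer $q\ne0$, we have $\mathbb Ee^{i(t+q\gamma)z}\to0$ as $\gamma\to\infty$. So $(z,\gamma z\bmod2\pi)$ converges in law to $(z,\vartheta)$, where $\vartheta$ is uniform and independent of $z$. Hence $(z,r)$ converges in law to $(z,r_\infty)$, with $r_\infty=e^z\sin\vartheta+\xi$ atomless.

It follows that $\operatorname{acc}_\star=\frac12+\frac12\mathbb E|\Phi(g(z_2)-g(z_1))|$ has a limit above $1/2$. Without noise it equals one, since $g(z)$ is atomless.

Next, set
$$\beta_\gamma=\mathbb E[z_{(1)}z_{(2)}]=3\,\mathbb E\big[z_1z_2\mathbf 1\{r_3>\max(r_1,r_2)\}\big].$$
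The product $z_1z_2$ is uniformly integrable, and the limit has no ties. So $\beta_\gamma$ converges to the same expression $\beta_\infty$ for the score $r_\infty$. Now $\mathbb E[z\,r_\infty^2]=\frac12\mathbb E[ze^{2z}]>0$, so $\mathbb E[z\mid r_\infty]\ne0$. Lemma 1 gives $\beta_\infty>0$. Choose $\gamma_0$ so that $\beta_\gamma\ge\beta_\infty/2$ for all $\gamma\ge\gamma_0$.

**Part (a) —** The components of the items orthogonal to $w_\star$ are centered, mutually independent, and independent of the projections and scores. Therefore
$$\mathbb E[x_{(1)}x_{(2)}^\top]=\beta_\gamma\,w_\star w_\star^\top .$$
For a unit vector $v$, we have $|\langle v,x_{(1)}\rangle\langle v,x_{(2)}\rangle|\le\sum_{l=1}^3\langle v,x_l\rangle^2$. This product thus has bounded subexponential norm. Bernstein's inequality on a $1/4$-net shows that, for $n\ge d$, the empirical matrix is within $C\sqrt{d/n}$ of its mean in operator norm with probability $0.99$. The Davis–Kahan inequality gives the first claim.

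Apply that claim with precision $\varepsilon/(2C\gamma)$. By Lemma 3, one of $H_{\hat w}$ and $H_{-\hat w}$ has accuracy at least $\operatorname{acc}_\star-\varepsilon/2$. Choose between them using $O(1/\varepsilon^2)$ fresh comparisons, each obtained by deleting a random item from a triple.

**Part (b) —** An $\varepsilon/(2C\gamma)$-net of the sphere can be chosen with at most $(C'\gamma/\varepsilon)^d$ points. By Lemma 3, it contains a $w$ with $\operatorname{acc}(H_w)\ge\operatorname{acc}_\star-\varepsilon/2$. By Hoeffding's inequality, all empirical accuracies on the net are within $\varepsilon/4$ of their means with probability $0.9$. Return the empirical maximizer.

**Part (c) —** Each of the three functions $\Phi$ is odd. Its restriction to $t>0$ extends to a holomorphic function on the sector $|\arg t|<2/3$, bounded by an absolute constant $B_0$. For the sign, the extension is constant. For $\tanh$, the poles are imaginary and the function tends to one at infinity in the sector. For $\operatorname{erf}$, integrate along rays and use $2/3<\pi/4$.

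Let $s$ be Gaussian with any mean and with variance at least $3/8$. We claim that, for all $A\ge0$ and all $\varphi$,
$$G(\varphi):=\mathbb E\,\Phi\big(Ae^s\sin(\gamma s+\varphi)\big)\quad\text{satisfies}\quad|G(\varphi)|\le Ce^{-\gamma/2}.\tag{6}$$
The $q$-th Fourier coefficient of $G$ is $\mathbb E[c_q(s)e^{iq\gamma s}]$, where
$$c_q(s)=\frac1{2\pi}\int_0^{2\pi}\Phi(Ae^s\sin\vartheta)\,e^{-iq\vartheta}\,d\vartheta .$$
Oddness gives $c_0=0$. Each $c_q$ is holomorphic and bounded by $B_0$ on the strip $|\operatorname{Im}s|<2/3$.

For $q\ne0$, shift the integral over $s$ to the line $\operatorname{Im}s=\operatorname{sign}(q)/2$. The modulus of the Gaussian density grows by a factor at most $e^{1/3}$. So the Fourier coefficient is at most $B_0e^{1/3}e^{-|q|\gamma/2}$ in modulus. The function $G$ is continuous by dominated convergence, so it equals its absolutely convergent Fourier series. This proves (6).

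Now let $f(z_1,z_2)=\Phi(g(z_2)-g(z_1))$, and write $z_1=s-t$ and $z_2=s+t$. Then
$$g(z_2)-g(z_1)=\operatorname{Im}\Big(2e^{(1+i\gamma)s}\sinh\big((1+i\gamma)t\big)\Big)=A(t)\,e^s\sin\big(\gamma s+\varphi(t)\big)$$
for some $A(t)\ge0$ and $\varphi(t)$.

Let $\mathbf z$ and $\mathbf z'$ be the projections of two independent items onto $w$ and $w'$, where $|\langle w,w'\rangle|\le1/2$. Given $\mathbf z'$ and $t$, the variable $s$ is Gaussian with variance $(1-\langle w,w'\rangle^2)/2\ge3/8$. Since $|f|\le1$, estimate (6) gives
$$|\chi(w,w')|=|\mathbb E f(\mathbf z)f(\mathbf z')|\le Ce^{-\gamma/2}\le\frac1{4N},$$
after enlarging $\gamma_0$. So Lemma 2 applies with $n=N$ and $\tau=1/2$.

The accuracy of the output $H$ is the mean of one further query,
$$\tfrac12\mathbf 1\{H(x_{(1)},x_{(2)})=1\}+\tfrac12\mathbf 1\{H(x_{(2)},x_{(1)})=-1\}.$$
Its mean under $P_0$ is $1/2$. The null answers to all queries, including this one, are valid except with probability $32(N+1)Ne^{-d/8}\le64/N$. Validity of the last answer gives $|\operatorname{acc}(H)-1/2|\le N^{-1/2}$. ∎

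### B.5 Proof of Theorem 5

We turn a learner into a distinguisher for Assumption 2 with $B=4b+4$. Set $d=2m$ and $\eta=6\sqrt m/\gamma$. Draw a uniform unit vector $w_0\in\mathbb R^m$.

For each challenge sample $(x'',y)$, draw $x'\sim\mathcal N(0,I_m)$ and a noise $\xi$. Form the item $x=(x',x'')$ and the score
$$\tilde r=e^{\tilde z}\sin(\gamma\tilde z+y)+\xi,\qquad\tilde z=\sqrt{1-\eta^2}\,\langle w_0,x'\rangle .$$
Use these scores to build $d^b$ comparisons, and run the learner. Declare "planted" if $|\langle\hat w,(w_0,0)\rangle|\ge\rho/2$.

**Null samples —** Given $w_0$ and all the items, the phases are independent and uniform. Each difference $\tilde r_2-\tilde r_1$ is therefore symmetric and atomless, so the outcomes are independent fair coins. The learner's input is thus independent of $w_0$. We declare "planted" with probability $o(1)$.

**Planted samples —** Let $w_\star=(\sqrt{1-\eta^2}\,w_0,\eta v)$. Then $z=\langle w_\star,x\rangle=\tilde z+\eta\langle v,x''\rangle$, and
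$$\gamma\tilde z+y\equiv\gamma z+m^{-B}\zeta\pmod{2\pi}.$$
Let $r=g_\gamma(z)+\xi$ be the true score with the same noise. Then
$$\mathbb E|\tilde r-r|\le\mathbb E|e^{\tilde z}-e^z|+m^{-B}\,\mathbb E[e^z|\zeta|]\le C\Delta,\qquad\Delta:=\eta+m^{-B}=O(d^{-4b-4}).$$
A simulated comparison differs from the true one only if $|r_2-r_1|\le t$ or $|\tilde r_1-r_1|+|\tilde r_2-r_2|>t$. By Lemma 3 and Markov's inequality, this has probability $O(t^{1/3}+\Delta/t)$. With $t=\Delta^{3/4}$, the bound is $O(d^{-b-1})$.

Hence all $d^b$ comparisons agree with the true ones with probability $1-o(1)$. Also $\|w_\star-(w_0,0)\|=o(1)$. We therefore declare "planted" with probability at least $2/3-o(1)$, contradicting Assumption 2. ∎

### B.6 Proof of Theorem 6

**Two words with the same short patterns —** Define binary words by
$$A_0=0,\qquad B_0=1,\qquad A_{n+1}=A_nB_n,\qquad B_{n+1}=B_nA_n .$$
Both $A_K$ and $B_K$ contain each letter $2^{K-1}$ times. For a word $W$, let $S(W)=\prod_\pi\exp(X_{W_\pi})$, an ordered product of power series in two noncommuting variables $X_0,X_1$.

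Label the interval $(\pi-1,\pi)$ with the letter $W_\pi$. Expanding the product shows that the coefficient of $X_{b_1}\cdots X_{b_l}$ in $S(W)$ equals
$$\operatorname{vol}\{t_1<\dots<t_l:\ t_i\text{ has label }b_i\text{ for all }i\}.\tag{7}$$

**Lemma 4.** *The series $S(A_K)$ and $S(B_K)$ agree in degrees at most $K$. Their coefficients of $X_0X_1^K$ differ by at least one.*

*Proof.* Writing $[\cdot,\cdot]$ for the commutator, we have
$$S(A_{n+1})-S(B_{n+1})=[\,S(A_n)-S(B_n),\ S(B_n)-1\,].$$
By induction, $S(A_n)-S(B_n)$ has no terms of degree at most $n$. Its part $D_n$ of degree $n+1$ satisfies
$$D_1=X_0X_1-X_1X_0,\qquad D_{n+1}=2^{n-1}[D_n,X_0+X_1]\quad(n\ge1).$$
Every monomial of $D_n$ contains $X_0$. So the coefficient of $X_0X_1^{n+1}$ in $D_{n+1}$ is $2^{n-1}$ times that of $X_0X_1^n$ in $D_n$. ∎

**The rewards —** One-way functions yield pseudorandom functions $G_{s'}:\{0,1\}^m\to\{0,1\}^K$ with $m$-bit keys $s'$ [19, 20]. This means that, for a uniform key, no polynomial-time oracle algorithm distinguishes $G_{s'}$ from a random function with non-negligible advantage.

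An item is $x=(j,i,b,y,\mu)$, with independent coordinates:

- The *level* $j\in\{1,\dots,m\}$ has probability $p_j=2^{-j}$ for $j<m$, and $p_m=2^{1-m}$.
- The *index* $i\in\{1,\dots,m\}$, *type* $b\in\{0,1\}$, *tag* $y\in\{0,1\}^m$ and *mask* $\mu\in\{0,1\}^K$ are uniform.

Write $s=(s_1,\dots,s_m)$ as a list of $m$ keys, and set $s_0=0$. The *block* $(j,i)$ uses the word $A_K$ if the $i$-th bit of $s_{j-1}$ is zero, and $B_K$ otherwise.

Read $G_{s_j}(y)\oplus\mu$ as a sign $\sigma\in\{\pm1\}$ and a number $q\in\{1,\dots,2^{K-1}\}$. Let $\pi$ be the position of the $q$-th occurrence of $b$ in the word of the block. Define
$$R_s(x)=\sigma\,(jm+i)\,2^K+\pi .$$
Different *signed blocks* $(\sigma,j,i)$ occupy disjoint intervals of rewards.

**Part (a) —** For every $s$, the mask makes $(\sigma,q)$ uniform and independent of $(j,i,b)$. So an item of block $(j,i)$ is uniform over the $2^{K+1}$ reward values of that block. In increasing order, the types of these values spell $WW$, where $W$ is the word of the block.

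Consider the observable event that all $K+1$ ranked items lie in block $(j,i)$ and that their types read $01^K$. Random tie-breaking amounts to placing each item uniformly in its unit interval. By (7), the probability of this event is
$$(K+1)!\,\Big(\frac{p_j}{m\,2^{K+1}}\Big)^{K+1}\times\big(\text{coefficient of }X_0X_1^K\text{ in }S(W)^2\big).$$
The lowest-degree part of $S(A_K)^2-S(B_K)^2$ is $2D_K$. Hence the two possible probabilities are known, and they differ by $\Omega_K((p_j/m)^{K+1})$.

Let $L=\lceil\log_2(1/\varepsilon)\rceil\le m-1$. By Hoeffding's inequality, $\mathrm{poly}(m,1/\varepsilon)$ rankings determine all words on levels $2,\dots,L+1$ with probability $0.9$. These words give the keys $s_1,\dots,s_L$, and hence $R_s$ on levels $1,\dots,L$. The remaining levels have mass $2^{-L}\le\varepsilon$. Two independent items tie with probability at most $1/m$, which gives the accuracy bound.

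**Part (b) —** Regard the test comparison as one further ranking, of size $2\le K$. Let $\mathcal H_j$ be the experiment in which every item of level at least $j$ receives a fresh uniform pair $(\sigma,q)$ and uses the word $A_K$. The real experiment is $\mathcal H_{m+1}$. We pass from $\mathcal H_{j+1}$ to $\mathcal H_j$ in two steps.

First, in $\mathcal H_{j+1}$ the key $s_j$ is used only through $G_{s_j}$. A distinguisher can sample all other keys itself. So replacing $G_{s_j}$ by a random function changes the success probability negligibly. The tags are distinct except with negligible probability, so the pairs $(\sigma,q)$ on level $j$ can then be taken fresh.

Second, condition on all items, all signs, the other keys, and the rewards outside level $j$. The words on level $j$ now affect only the orders inside its signed blocks. These orders are independent, and each involves at most $K$ items. For $l$ items of given types, the probability of a given order is $2^{-(K-1)l}$ times a volume of the form (7). By Lemma 4, it is the same for $A_K$ and $B_K$. Replacing every word on level $j$ by $A_K$ therefore leaves the law of the experiment unchanged, and we reach $\mathcal H_j$.

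It remains to analyse $\mathcal H_1$. There, given its two items, the test outcome is independent of the training data. We check that it is a fair coin.

- If the two items lie in different signed blocks, flipping both signs reverses the outcome.
- If they lie in the same signed block and have the same type, they are exchangeable.
- If they lie in the same signed block and have different types, we compare the coefficients of $X_0X_1$ and $X_1X_0$ in $S(A_K)$. Exchanging the letters turns $A_K$ into $B_K$, so these coefficients are equal by Lemma 4 and $K\ge2$.

The success probability in $\mathcal H_1$ is thus exactly $1/2$. The $m$ hybrid steps change it by a negligible amount in total. ∎
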